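\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ra}{\mathfrak{R}}

\title{A coupling proof of the generalization bound\\ for similarity learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rabadi stated a Rademacher complexity bound for learning an embedding from the pairwise distances of $m$ points. We derive the bound, in corrected form, from one identity: under a suitable coupling, the generalization gap is a multiple of the conditional mean of a Rademacher sum. Correction is necessary, because the printed statement is false. With the loss bound $M^2$ in place of $M$, we obtain Rabadi's inequality with its original constants for every failure probability $\delta\le 1/5$. We obtain it for all $\delta$ when the coefficient $2$ is replaced by an explicit number $2+O(m^{-1/2})$, and we show that this number is the smallest possible.
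\end{abstract}

\section{Introduction}

In similarity learning one observes points $S=(x_1,\dots,x_m)$ of a space $\X$ together with their distances $d(x_i,x_j)$. One then seeks a map $h:\X\to\Y$ whose Euclidean distances reproduce $d$ on new points. The points might be neural recordings, with $d$ derived from behavior, or products, with $d$ derived from a customer's tastes \cite{rabadi}. The difficulty in the analysis is that the $m^2$ observed errors come from only $m$ independent points.

The main theorem of Rabadi \cite[Theorem 4]{rabadi} concerns a class $\H$ whose squared errors are at most $M^2$, with loss class $\G$. It asserts that, with probability at least $1-\delta$, every $h\in\H$ satisfies
\begin{equation}\label{eq:printed}
R(h)\le \hat R(h)+2\Ra_m(\G)+M\sqrt{\frac{2\log(1/\delta)}{m}}.
\end{equation}
This cannot be proved exactly as printed. Examples \ref{ex:scale}--\ref{ex:sharp} below give three reasons.
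\begin{enumerate}
\item The last term must scale with the loss, so $M$ should be $M^2$. For $M\le1$ this change strengthens the claim.
\item The complexity is defined in \cite[Definition 1]{rabadi} with $m$ signs, but the proofs there use an independent sign for each entry of the distance matrix. With those signs the bound is false for every $\delta$. We keep the definition with $m$ signs.
\item Even then, the coefficient $2$ can be slightly too small when $\delta$ is close to $1$.
\end{enumerate}

The simplest valid argument we know for bounds of this kind is that of Cl\'emen\c{c}on, Lugosi and Vayatis \cite{clv}. Cao, Guo and Ying \cite{cao} applied it to similarity learning, and it remains in use \cite[Appendix H.1]{bozkurt}. Besides McDiarmid's inequality, it has four steps. It passes to $\lfloor m/2\rfloor$ independent pairs by Hoeffding's permutation average \cite{hoeffding} and Jensen's inequality. It introduces a ghost sample by Jensen's inequality again. It inserts signs by exchanging the two samples. Finally, it splits the supremum in two. The resulting complexity term is $2\Ra_{\lfloor m/2\rfloor}(\G)$. One can get from the ghost sample to $\Ra_m(\G)$ instead, but this takes a separate comparison of balanced signs with independent signs. Bartlett and Mendelson \cite[Lemma 3]{bm} give one with an additive error. Tolstikhin, Zhivotovskiy and Blanchard \cite{tzb} give one with a factor $1+O(m^{-1/2})$, and show that this order is sharp.

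Our proof replaces these steps by the computation of one mean. We draw the signs first, give the minus signs pairs from the sample, and fill the remaining places with fresh pairs. The result is an ordinary Rademacher sum, and its mean given the sample is a multiple of the generalization gap. No samples are exchanged, no supremum is split, and no comparison of sign distributions is needed. The computation works for any number of signs, so it gives the bounds with $\Ra_{\lfloor m/2\rfloor}$ and with $\Ra_m$ together.

Several ingredients are borrowed. Random pairing, and its use inside an exponential moment, come from \cite{hoeffding,clv}. The fresh pairs play the part of the classical ghost sample. A coupling followed by a conditional mean is also the method of \cite{tzb}, where two sign vectors are coupled. The only result that our proof of the theorem takes from the literature is McDiarmid's inequality, which \cite{rabadi,clv,cao} also use.

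\subsection{Preliminaries}

Let $m\ge2$, let $x_1,\dots,x_m$ be i.i.d.\ with law $D$, and put
\[
n=\lfloor m/2\rfloor,\qquad \theta=\frac{m-1}{m},\qquad L=\log\frac1\delta\quad(0<\delta<1).
\]
Of the distance we assume only that $d(x,x)=0$. The loss of a hypothesis $h$ on a pair is
\[
g_h(x,x')=\big(\|h(x)-h(x')\|_2-d(x,x')\big)^2 .
\]
Throughout, $\H$ is any nonempty class with $g_h\le M^2$ for all $h\in\H$, and $\G=\{g_h:h\in\H\}$. As usual, the functions and suprema that occur are assumed measurable. Write $P=D\times D$ and
\[
Pg=\int g\,dP,\qquad Ug=\frac1{m(m-1)}\sum_{i\ne j}g(x_i,x_j),\qquad \psi(S)=\sup_{g\in\G}\,(Pg-Ug).
\]
As in \cite{rabadi}, the empirical error is $\hat R(h)=m^{-2}\sum_{i,j}g_h(x_i,x_j)$ and the generalization error is $R(h)=\E\hat R(h)$. The diagonal terms vanish, so
\begin{equation}\label{eq:gap}
\sup_{h\in\H}\big(R(h)-\hat R(h)\big)=\theta\,\psi(S).
\end{equation}
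If one prefers $Pg_h$ as the generalization error, or allows $d(x,x)\neq0$, the left side is at most $\theta\psi(S)+M^2/m$. Our bounds then hold with $M^2/m$ added.

\begin{definition}[Rademacher complexity]
Let $z_1,\dots,z_k$ be pairs with law $P$ and let $\sigma_1,\dots,\sigma_k$ be uniform signs, all independent. Then
\[
\Ra_k(\G)=\frac1k\,\E\sup_{g\in\G}\sum_{i=1}^k\sigma_i g(z_i).
\]
\end{definition}

This is nonnegative, since each sum has mean zero. Let $N$ be the number of minus signs among $\sigma_1,\dots,\sigma_k$, and put
\[
a_k=\E\min\{N,n\},\qquad c_k=\frac{\theta k}{a_k}.
\]
For $k=n$ we have $a_n=n/2$, so $c_n\le2$. For $k=m$ we have $m-1-2\min\{N,n\}\le(m-2N)_+$. The variable $m-2N=\sum_i\sigma_i$ is symmetric with variance $m$, so
\begin{equation}\label{eq:am}
m-1-2a_m\le\tfrac12\sqrt m .
\end{equation}
Together with $2a_m\le m$, this shows that $c_m=2+O(m^{-1/2})$.

We use McDiarmid's inequality \cite{mcdiarmid} in its exponential form (see \cite[Theorem 6.2 and its proof]{blm}). Suppose that $Y$ is a function of $\ell$ independent variables, and that changing one of them changes $Y$ by at most $b$. Then, with $\mu=\E Y$,
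\begin{equation}\label{eq:mgf}
\E e^{\lambda Y}\le e^{\lambda\mu+\lambda^2\ell b^2/8}\qquad\text{for all }\lambda>0.
\end{equation}
By Markov's inequality, any variable $Y$ and number $\mu$ that satisfy \eqref{eq:mgf} also satisfy
\begin{equation}\label{eq:tail}
Y\le\mu+b\sqrt{\ell L/2}\qquad\text{with probability at least }1-\delta.
\end{equation}

\section{Theoretical analysis}

Fix $k\ge1$. Independently of $S$ and of one another, draw a uniform permutation $\pi$ of $\{1,\dots,m\}$, uniform signs $\sigma_1,\dots,\sigma_k$, and fresh pairs $z'_1,\dots,z'_k$ with law $P$. Cut the shuffled sample into pairs $v_j=(x_{\pi(2j-1)},x_{\pi(2j)})$, $1\le j\le n$, and set
\[
z_i=\begin{cases}
v_j&\text{if $\sigma_i$ is the $j$th minus sign and $j\le n$,}\\
z_i'&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:coupling}
The variable $T=\sup_{g\in\G}\sum_{i=1}^k\sigma_ig(z_i)$ satisfies
\[
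\E T=k\,\Ra_k(\G)\qquad\text{and}\qquad a_k\,\psi(S)\le\E[T\mid S].
\]
\end{lemma}

\begin{proof}
No sample index is used twice. Given $\pi$ and $\sigma$, the $z_i$ are therefore i.i.d.\ with law $P$, which proves the equality.

Now condition on $S$ and $\sigma$ instead. Each $g(z_i')$ has mean $Pg$, and each $g(v_j)$ has mean $Ug$. Exactly $\min\{N,n\}$ of the $v_j$ are used, all with a minus sign, so
\[
\E\Big[\sum_{i=1}^k\sigma_ig(z_i)\,\Big|\,S,\sigma\Big]=Pg\sum_{i=1}^k\sigma_i+\min\{N,n\}\,(Pg-Ug).
\]
Averaging over $\sigma$ leaves $a_k(Pg-Ug)$. This is at most $\E[T\mid S]$ for every $g\in\G$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $k\ge1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\H$:
\begin{align}
R(h)&\le\hat R(h)+c_k\,\Ra_k(\G)+M^2\sqrt{\frac{2\log(1/\delta)}{m}},\label{eq:A}\\
R(h)&\le\hat R(h)+2\,\Ra_m(\G)+M^2\,\frac{\frac12+\sqrt{\log(1/\delta)}}{\sqrt m}.\label{eq:B}
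\end{align}
For $\delta\le1/5$, the last term of \eqref{eq:B} is at most $M^2\sqrt{2\log(1/\delta)/m}$.
\end{theorem}

\begin{proof}[Proof of \eqref{eq:A}]
Lemma \ref{lem:coupling} gives $\E\psi\le(k/a_k)\Ra_k(\G)$. Each sample point occurs in a fraction $2/m$ of the terms of $Ug$, so changing it changes $\psi$ by at most $2M^2/m$. By \eqref{eq:tail}, $\psi\le\E\psi+M^2\sqrt{2L/m}$ with probability at least $1-\delta$. Multiply by $\theta\le1$ and use \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:B}]
Take $k=m$, and let $F(v_1,\dots,v_n)$ be the average of $T$ over the signs and the fresh pairs. The $v_j$ are independent, and changing one changes $F$ by at most $M^2$. By Lemma \ref{lem:coupling}, $\E F=m\Ra_m(\G)$ and $a_m\psi\le\E[F\mid S]$. Jensen's inequality and \eqref{eq:mgf} give
\[
\E e^{\lambda a_m\psi}\le\E e^{\lambda F}\le e^{\lambda m\Ra_m(\G)+\lambda^2nM^4/8}\qquad(\lambda>0).
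\]
By \eqref{eq:tail}, with probability at least $1-\delta$,
\[
2a_m\psi\le 2m\,\Ra_m(\G)+M^2\sqrt{mL}.
\]
If $\psi<0$ there is nothing to prove. Otherwise $0\le\psi\le M^2$, and \eqref{eq:am} gives $(m-1-2a_m)\psi\le\frac12M^2\sqrt m$. Add the two inequalities, divide by $m$, and use \eqref{eq:gap}.

The final assertion holds because $(\sqrt2-1)\sqrt{\log5}>\frac12$.
\end{proof}

With $k=n$, the bound \eqref{eq:A} contains the classical one, whose complexity term is $2\Ra_{\lfloor m/2\rfloor}(\G)$. With $k=m$, it is the corrected form of \eqref{eq:printed} for all $\delta$. For $\delta\le1/5$, the bound \eqref{eq:B} gives \eqref{eq:printed} with $M^2$ in place of $M$, and hence exactly as printed if $M\le1$.

The next three examples play no part in the proof. They show that the corrections are needed. In each, $D$ is uniform and $d(x,x')=\mathbf 1[x\ne x']$.

\begin{example}[The factor $M^2$]\label{ex:scale}
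Let $\X=\{0,1\}$ and let $\H$ consist of all real-valued maps with loss at most $M^2$. Then $\G=\{t\,d:0\le t\le M^2\}$, so
\[
\Ra_m(\G)=\frac{M^2}{m}\,\E\Big(\sum_i\sigma_id(z_i)\Big)_+\le\frac{M^2}{2\sqrt m}.
\]
Take $M=5$, $m=25$ and $\delta=2^{-25}$. With probability $2\delta$ all sample points coincide. The loss $25d$ then has $\hat R=0$ and $R=12$, while the right side of \eqref{eq:printed} is at most $5+5\sqrt{2\log2}<11$.
\end{example}

\begin{example}[One sign per matrix entry]\label{ex:entry}
The proofs in \cite{rabadi} work with
\[
\widetilde\Ra_m=\frac1{m^2}\,\E\sup_{g\in\G}\sum_{i,j}\sigma_{ij}\,g(x_i,x_j),
\]
where the $\sigma_{ij}$ are independent signs. Let $\X$ consist of $r$ groups of four points, and let $\H$ consist of all real-valued maps with loss at most $1$. Collecting terms by the value of $(x_i,x_j)$ gives $16r^2$ sums of signs, each with expected absolute value at most $m$. Hence $\widetilde\Ra_m\le16r^2/m$.

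Form $A$ by choosing a most frequently sampled point from each group, and let $p$ be the fraction of the sample in $A$. The map $h=\mathbf 1_A$ has loss $\mathbf 1[x\ne x']-\mathbf 1[h(x)\ne h(x')]$. The squared sample frequencies sum to at least $1/(4r)$, so
\[
\hat R(h)\le1-\tfrac1{4r}-2p(1-p),\qquad R(h)\ge1-\tfrac1{4r}-\tfrac38-\tfrac1m .
\]
Thus $R(h)-\hat R(h)\ge(p-\frac14)-2(p-\frac14)^2-\frac1m$. By the multinomial central limit theorem, $\sqrt m$ times this lower bound converges in law to $(V_1+\dots+V_r)/(2\sqrt r)$. Here the $V_j$ are independent, and each is the maximum minus the average of four independent standard normal variables. Since $\E V_1>0$, the limit tends to infinity in probability as $r\to\infty$.

Given $\delta\in(0,1)$, take $r$ large and then $m$ large. The inequality \eqref{eq:printed} with $\widetilde\Ra_m$ and $M=1$ then fails with probability greater than $\delta$. No larger constant in its last term would repair it.
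\end{example}

\begin{example}[The coefficient $c_k$ is optimal]\label{ex:sharp}
Let $\X=[0,1]$. For each $m$-element set $A\subset\X$, let $h_A$ send $A$ onto the vertices of a regular simplex with unit edges in $\R^m$. Let it send everything else to one point at distance $2$ from all these vertices. Take $\H$ to be the class of these maps. Off the diagonal, the loss of $h_A$ is $0$ on $A\times A$ and $1$ elsewhere.

Choosing $A$ to be the sample shows that $\psi=1$ almost surely. Also, $k$ independent pairs almost surely consist of $2k$ distinct points, and $A$ can cover any $n$ or fewer of these pairs but no more. Hence
\[
\sup_{g\in\G}\sum_i\sigma_ig(z_i)=\sum_i\sigma_i+\min\{N,n\},
\]
and $\Ra_k(\G)=a_k/k$. It follows that $\sup_h(R(h)-\hat R(h))=c_k\Ra_k(\G)$ almost surely. With any smaller coefficient, \eqref{eq:A} fails for $\delta$ close to $1$. For odd $m$ we have $a_m<n=(m-1)/2$, so $c_m>2$.
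\end{example}

We finish with the linear and kernel classes of \cite{rabadi}. The complexity terms of order $1/m$ stated there rest on the signs of Example \ref{ex:entry}. Theorem \ref{thm:main} gives the following bound instead, in which the linear case is $\phi(x)=x$.

\begin{corollary}
Let $\phi$ map $\X$ into a real Hilbert space, with $\|\phi(x)\|\le q$, and let $0\le d\le\beta$. Put $\H=\{x\mapsto\langle w,\phi(x)\rangle:\|w\|\le\Lambda\}$ and $M=\max\{2\Lambda q,\beta\}$. With probability at least $1-\delta$, every $h\in\H$ satisfies
\[
R(h)\le\hat R(h)+M^2\,\frac{\frac92+\sqrt{\log(1/\delta)}}{\sqrt m}.
\]
\end{corollary}

\begin{proof}
For $0\le t\le M$, the function $u\mapsto(|u|-t)^2$ is at most $M^2$ and is $2M$-Lipschitz on $[-M,M]$. The contraction inequality \cite[Lemma 26.9]{ssbd} says that
\[
\E\sup_{u\in B}\sum_i\sigma_if_i(u_i)\le\rho\,\E\sup_{u\in B}\sum_i\sigma_iu_i
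\]
for bounded $B\subset\R^m$ and $\rho$-Lipschitz functions $f_i$. Writing $z_i=(y_i,y_i')$, we get
\[
m\,\Ra_m(\G)\le2M\Lambda\,\E\Big\|\sum_{i=1}^m\sigma_i\big(\phi(y_i)-\phi(y_i')\big)\Big\|\le4M\Lambda q\sqrt m\le2M^2\sqrt m,
\]
where the middle step bounds the mean by the root of the second moment. Substitute this in \eqref{eq:B}.
\end{proof}

\section{Conclusion}

Placing the sample under the minus signs of a Rademacher sum reduces symmetrization for pairwise losses to one conditional mean, with the best possible constant for every number of signs. McDiarmid's inequality then gives the generalization bound. After the necessary change from $M$ to $M^2$, Rabadi's inequality holds for all $\delta$ with the optimal coefficient $c_m$, and for $\delta\le1/5$ with the coefficient $2$. The coefficient $2$ can fail for $\delta$ near $1$, and we have not determined the largest $\delta$ for which it is always valid.

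\end{document}
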